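\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks
\begin{document}

\title{What Can a Rich List Say about Tax Policy?\\ Sharp Limits for Fixed-$k$ Tail Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A researcher sees the $k$ largest fortunes, without names, on $T+1$ dates, and wants the Pareto exponent to which current policy leads in the long run. We determine how well this can be done in large random growth economies. The self-normalized lists used in fixed-$k$ tail regression do not identify the exponent. The lists in levels do, even for $k=2$. With an unknown distribution of bounded shocks, the minimax rate is $(kT)^{-1/2}+\delta(T\log k)^{-1/2}$, where $\delta$ bounds the effect of the policy. With names it is $(kT)^{-1/2}$. We construct an estimator that attains the rate, and we find the exact coefficient of $T\log k$ in the Fisher information.
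\end{abstract}

\section{Introduction}

The effect of taxation on the concentration of wealth is commonly summarized by its effect on the Pareto exponent. In a random growth model, a permanent policy determines a stationary wealth distribution, and theory makes predictions about the exponent $\alpha^*$ of that distribution. Lee, Sasaki, Toda, and Wang (2021), henceforth LSTW, set out to measure this relationship from the Forbes 400. They treat the lists as anonymous repeated cross sections of fixed length $k$, remove location and scale from each list, and regress its tail index on recent tax rates. They interpret the estimates through the steady state of a general equilibrium model.

Their econometric theory redraws the population every year from a distribution determined by the covariates. In their economic model, as in the data, fortunes persist. This paper asks their question under persistence. An economy starts with Pareto exponent $\alpha$, policy changes, and the top $k$ fortunes are recorded for $T$ further years. How accurately can any method recover the new long-run exponent $\alpha^*$?

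We work in the large-population limit, as the fixed-$k$ literature does. There every list keeps the old exponent $\alpha$, and the self-normalized lists do not identify $\alpha^*$. The long-run exponent depends on mobility, which anonymous lists reveal only through their serial dependence. Our main result, Theorem \ref{thm:minimax}, is that for bounded shocks and $|\alpha^*-\alpha|\le\delta$, the minimax error is of exact order
\[
\frac{1}{\sqrt{kT}}+\frac{\delta}{\sqrt{T\log k}}
\]
for all $k\ge2$ and $T\ge1$. If the fortunes can be followed by name, the second term disappears. Thus a long series of the two largest fortunes is enough for consistency, and so is a single pair of long lists. But for measuring a sizable effect, an anonymous list of length $k$ is worth only a multiple of $\log k$ named fortunes. Theorem \ref{thm:info} gives the exact coefficient of $\log k$ in the Fisher information. It allows unbounded shocks and covers the model of LSTW.

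The logarithm has a simple explanation. A chance excess of fortunes at some level reappears the next year, spread out by the growth shocks. After standardization, such a fluctuation has the same size whether a band of log wealth holds ten people or ten thousand. Each band therefore supplies a bounded amount of information, and a list spans about $(\log k)/\alpha$ bands. The difficulty is to prove that no statistic does better, because the likelihood sums over all matchings of consecutive lists and over everyone below the cutoff. We avoid the likelihood by using a symmetry: exchanging the pasts of a surviving fortune and a failing one changes no list.

\paragraph{Literature}
Fixed-$k$ asymptotics are due to M\"uller and Wang (2017). Reed (2001) and Beare and Toda (2022) characterize stationary exponents. The inertia of the tail is well known: see Gabaix, Lasry, Lions, and Moll (2016), and Gomez (2025) for an economy with aggregate shocks. Gomez (2023) and Gomez and Gouin-Bonenfant (2024) use individual trajectories to study top shares and long-run exponents, and Fernholz (2017) evaluates taxes with a rank-based model. These papers do not ask what can be learned from anonymous lists. Our limit process is of the type studied by Brown and Resnick (1977) and Ruzmaikina and Aizenman (2005). Our identification formula is a version of the identity behind the estimator of Cap\'era\`a, Foug\`eres, and Genest (1997).

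Inferring motion from correlated counts goes back to Smoluchowski (see Chandrasekhar, 1943). The closest statistical work concerns broken samples, in which the pairing of two samples is lost (DeGroot and Goel, 1980). Bai and Hsing (2005) show that dependence cannot be detected consistently when the ratio of the joint density to the product of the marginals is square integrable and the maximal correlation is below one. Jiao, Wu, and Xu (2025) prove the converse, using quadratic statistics. Under square integrability, Harchaoui, Liu, and Pal (2020) expand conditional expectations given a broken sample up to the second chaos. Bi, Schmitzer, and Stier (2026) study density estimation from batches of broken samples. With Pareto tails, square integrability fails. Our data are also truncated at a rank and dependent over time. To our knowledge, no information bound or optimal rate was available in this setting. To handle the truncation we adapt the revealment argument of Schramm and Steif (2010), in the Poisson form of Last, Peccati, and Yogeshwaran (2021).

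\paragraph{Organization}
Section \ref{sec:main} gives the method and the theory. Section \ref{sec:model} applies them to the tax model of LSTW, and Section \ref{sec:summary} concludes. All proofs are in the Appendix.

\section{Tail regression with persistent fortunes}\label{sec:main}

\subsection{Basic setup}

There are $n$ independent fortunes, measured relative to an observed numeraire such as average capital. At date $0$, log wealth has a density $f$ such that $e^{\alpha y}f(y)$ is bounded and tends to $A\alpha>0$ as $y\to\infty$. Between dates $t-1$ and $t$, each fortune receives an independent shock. With probability $p_t\in(0,1)$ it exits and is replaced by an entrant, whose log wealth has a finite moment generating function. Otherwise its logarithm changes by an amount $\Delta$. Let $\mu_t(du)$ be the probability of surviving with $\Delta\in du$, so that $\mu_t(\R)=1-p_t$. Assume that
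\[
M_t(z)=\int e^{zu}\mu_t(du)
\]
is finite for all $z$. Policy acts through the sequence $(\mu_t)$, which we treat as nonrandom. If $\mu_t$ were kept forever, the stationary distribution would have the exponent $\alpha^*_t>0$ that solves
\begin{equation}\label{eq:root}
M_t(\alpha_t^*)=1,
\end{equation}
provided a solution exists (Beare and Toda, 2022). This is the parameter of interest.

We now describe the limit as $n\to\infty$. Write $\dagger=-\infty$ for a fortune that has exited. Let $\nu$ be the measure on paths $\gamma=(\gamma_0,\dots,\gamma_T)$ under which $\gamma_0$ has density $A\alpha e^{-\alpha y}$ on $\R$ and the increments are independent with laws $\mu_t+p_t\delta_\dagger$. Let $\eta$ be a Poisson process with intensity $\nu$. The finite values of $\gamma_t$, $\gamma\in\eta$, form a Poisson process $\Pi_t$ with intensity
\begin{equation}\label{eq:marginal}
A_t\alpha e^{-\alpha y}\,dy,\qquad A_t=A\prod_{r\le t}M_r(\alpha).
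\end{equation}
The \emph{anonymous list} at date $t$ consists of the $k$ largest points $y_{(1)t}>\dots>y_{(k)t}$ of $\Pi_t$. \emph{Named lists} also record which entries at different dates belong to the same path.

\begin{proposition}\label{prop:limit}
Fix $k$ and $T$, and subtract $(\log n)/\alpha$ from all log wealth. As $n\to\infty$, the joint law of the lists at dates $0,\dots,T$, named or anonymous, converges in total variation to that of the lists of $\eta$.
\end{proposition}

All remaining results concern this limit experiment. The self-normalized statistic of LSTW at date $t$ is a function of the gaps $(y_{(j)t}-y_{(k)t})_{j<k}$.

\begin{proposition}\label{prop:ident}
(i) The law of the gaps at any one date depends only on $\alpha$ and $k$. The joint law of the gaps at all dates is compatible with every positive value of $(\alpha_1^*,\dots,\alpha_T^*)$.

(ii) The law of the anonymous lists with $k=2$ determines $\alpha$ and every $\mu_t$, and hence every $\alpha_t^*$. Specifically, $\E[y_{(1)t}-y_{(2)t}]=1/\alpha$, and for all $u\in\R$,
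\begin{equation}\label{eq:ident}
1+\int\big(e^{\alpha(v-u)}-1\big)_+\mu_t(dv)=\exp\big\{\alpha\,\E(y_{(1)t}-y_{(1),t-1}-u)_+\big\}.
\end{equation}
\end{proposition}

By part (i), a tail regression on self-normalized lists is correctly specified with zero slopes, whatever the long-run effect of policy may be.

\subsection{Econometric method}

Our estimator leaves the shock distribution unrestricted apart from the following bounds.

\begin{condition}\label{c1}
There are known constants $B>0$, $p_0\in(0,1)$, and $0<\ua<\oa$ with $(1-p_0)e^{\oa B}>1$ such that, for all $t$, $\mu_t$ is supported on $[-B,B]$, $p_t\ge p_0$, and $\alpha,\alpha_t^*\in[\ua,\oa]$.
\end{condition}

The inequality among the constants keeps the model from being empty or degenerate. The idea is to sum over all pairs of entries in two consecutive lists. The false matches are then removed by a difference-in-differences with pairs that are too far apart to be the same fortune.

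\begin{algorithm}[Long-run exponent from anonymous lists]\label{alg}
Put $m=k-1$ and $\ell=(\log k)/\oa$.
\begin{enumerate}
\item For $t=1,\dots,T$, form $\xi_{jt}=y_{(j),t-1}-y_{(k),t-1}$ for $j\le m$, and $\xi'_{it}=y_{(i)t}-y_{(k),t-1}$ for $i\le k$.
\item Let $a$ be the point of $[\ua,\oa]\cap(\ua+(kT)^{-1/2}\mathbb Z)$ nearest to the pooled Hill estimator $mT/\sum_{j,t}\xi_{jt}$.
\item For a bounded function $\varphi$ on $[-B,B]$, extended by zero, define
\begin{align*}
H(y,y')&=e^{ay}\,\varphi(y'-y)\,\one\{B<y'\le B+\ell\},\\
H^\sharp(y,y')&=\sum_{r,s\in\{0,1\}}(-1)^{r+s}e^{a(3r+6s)B}H(y-3rB,\;y'-6sB),\\
U_t(\varphi)&=\frac{1}{ma\ell}\sum_{j\le m}\sum_{i\le k}H^\sharp(\xi_{jt},\xi'_{it}).
\end{align*}
\item Estimate $M_t(z)$ by
\[
\widehat M_t(z)=\frac{e^{aB}}{m}\,\#\{i:\xi'_{it}>B\}+U_t\big(u\mapsto e^{zu}-e^{au}\big).
\]
If policy is constant over the sample, let $\widehat\alpha^*$ minimize $|T^{-1}\sum_t\widehat M_t(z)-1|$ over $z\in[\ua,\oa]$.
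\end{enumerate}
\end{algorithm}

The rounding in step 2 is Le Cam's discretization device, used to simplify the proof.

\subsection{Econometric theory}

Consider first a permanent reform. Let $\mathcal P_\delta$ be the set of all $(A,\alpha,\mu)$ that satisfy Condition \ref{c1} with $\mu_t=\mu$ for every $t$ and $|\alpha^*-\alpha|\le\delta$. Define the minimax error
\[
R_{k,T}(\delta)=\inf\Big\{r:\ \sup_{\mathcal P_\delta}\P(|\tilde\alpha-\alpha^*|>r)\le0.05\ \text{ for some estimator }\tilde\alpha\Big\},
\]
where $\tilde\alpha$ is a function of the anonymous lists. Define $R^{\rm named}_{k,T}(\delta)$ in the same way for named lists.

\begin{theorem}\label{thm:minimax}
For all $k\ge2$, $T\ge1$, and $0\le\delta\le\oa-\ua$,
\[
R_{k,T}(\delta)\asymp\frac1{\sqrt{kT}}+\frac{\delta}{\sqrt{T\log k}},
\qquad
R^{\rm named}_{k,T}(\delta)\asymp\frac1{\sqrt{kT}},
\]
with implied constants that depend only on $B,p_0,\ua,\oa$. Algorithm \ref{alg}, which does not use $\delta$, attains the first rate.
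\end{theorem}

The same statistics estimate the single-index specification of LSTW, now read as a model for the long-run exponent. The shock distribution may be different at every date.

\begin{corollary}\label{cor:reg}
Suppose Condition \ref{c1} holds and $1/\alpha_t^*=\Lambda(X_t^\intercal\theta_0)$, where $\theta_0$ lies in a closed ball $\Theta$ and $\Lambda$ is positive and smooth with $\Lambda'>0$. Suppose the $X_t$ are uniformly bounded and the eigenvalues of $T^{-1}\sum_tX_tX_t^\intercal$ are bounded away from zero. If $\widehat\theta$ minimizes
\[
\Big|\sum_tX_t\big\{\widehat M_t\big(1/\Lambda(X_t^\intercal\theta)\big)-1\big\}\Big|
\]
over $\Theta$, then $\widehat\theta-\theta_0=O_p((T\log k)^{-1/2})$, whether $k$ is fixed or grows.
\end{corollary}

We turn to the exact information. By \eqref{eq:marginal}, the marginal laws of the lists reveal $\alpha$ and $M_t(\alpha)$. These give the sign of $\alpha_t^*-\alpha$, but not its size. The hard directions are those that leave all the marginal laws unchanged. A dot denotes differentiation in a scalar parameter $\theta$.

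\begin{condition}\label{c2}
Each $\mu_t$ has a density that is continuously differentiable in $\theta$ on a bounded open interval. The numbers $A$, $\alpha$, and $M_t(\alpha)$ do not depend on $\theta$. For some $C_0$ and all $t,\theta,u$,
\[
\mu_t(u)\le C_0e^{-u^2/C_0},\quad|\dot\mu_t(u)|\le C_0(1+u^2)\mu_t(u),\quad\min\{p_t,1-p_t,\alpha,1/\alpha\}\ge1/C_0 .
\]
\end{condition}

The \emph{score} is the square-integrable function $S$ of the anonymous lists such that $\partial_\theta\E F=\E[SF]$ for every bounded function $F$ of those lists. The Fisher information is $\cI_{k,T}=\E S^2$. Put
\begin{equation}\label{eq:J}
\rho_t(\omega)=\frac{M_t(\alpha/2+i\omega)}{\sqrt{M_t(\alpha)}},\qquad
\cJ_t=\frac1{2\pi\alpha}\int_\R\frac{|\dot\rho_t|^2+\operatorname{Re}[(\bar\rho_t\dot\rho_t)^2]}{(1-|\rho_t|^2)^2}\,d\omega .
\end{equation}
Since $|\rho_t|^2\le1-p_t$, the number $\cJ_t$ is bounded in terms of $C_0$, and it is positive unless $\dot\mu_t=0$.

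\begin{theorem}\label{thm:info}
Under Condition \ref{c2} the score exists, and there is a constant $C$, depending only on $C_0$, such that for all $k\ge2$ and $T\ge1$,
\[
\bigg|\sqrt{\cI_{k,T}}-\Big(\log k\sum_{t=1}^T\cJ_t\Big)^{1/2}\bigg|\le C\sqrt T .
\]
Moreover, $\Var(S-Q)\le CT$ for the explicit sum $Q$ of quadratic statistics in \eqref{eq:Q}.
\end{theorem}

Under a permanent reform with $\dot\mu\ne0$, it follows that $\cI_{k,T}\sim\cJ\,T\log k$ as $k\to\infty$, uniformly in $T$. The quantity $\cJ\log k$ is the information given by Whittle's (1953) formula for two jointly stationary Gaussian white noises with coherency $\rho$, observed on an interval of length $(\log k)/\alpha$. So the Gaussian fluctuations of the counts carry all the information, to leading order.

\section{Application to a model of taxation}\label{sec:model}

In the economy of LSTW, an entrepreneur's capital has the same drift as aggregate capital, both in and out of the steady state. Its volatility is $(1-\tau)\sigma$, where $\tau$ is the tax rate. Bankruptcy arrives at rate $\lambda$, and entrants start with the average capital. Take average capital as the numeraire and put $v=(1-\tau)^2\sigma^2$. Annual observations then fit our setup, with
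\[
\mu=e^{-\lambda}\mathcal N(-v/2,v),\qquad M(z)=\exp\{vz(z-1)/2-\lambda\}.
\]
Equation \eqref{eq:root} gives $\alpha^*=(1+\sqrt{1+8\lambda/v})/2$, which is their Proposition 2. The steady state before a reform is double Pareto, so Proposition \ref{prop:limit} applies.

Suppose that the post-reform values of $v$ and $\lambda$ are unknown. Let $\theta=\log v$, and let $\lambda$ move with $v$ so as to keep $M(\alpha)$ fixed. Condition \ref{c2} holds locally along this curve.

\begin{proposition}\label{prop:model}
Along this curve, as $k\to\infty$, the Cram\'er--Rao variance bound for $\alpha^*$ is
\[
\Big\{\frac{(\alpha-\alpha^*)(\alpha+\alpha^*-1)}{2\alpha^*-1}\Big\}^2\frac{1+o(1)}{\cJ\,T\log k}.
\]
As $v\to0$ with $\alpha$ and $\lambda/v$ fixed, and with $\zeta$ the Riemann zeta function,
\[
\alpha\sqrt v\,\cJ\to\frac{3}{32\sqrt\pi}\{2\zeta(3/2)-\zeta(5/2)\}\approx0.205 .
\]
\end{proposition}

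One fortune followed by name for a year carries information close to $1/2$ about $\log v$. To leading order, an anonymous list is therefore worth $0.41(\log k)/(\alpha\sqrt v)$ named fortunes. Take the values $\sigma=0.2633$ and $\lambda=0.0078$ of LSTW, and a tax cut from $70\%$ to $37\%$. Then $\alpha=2.16$ and $\sqrt v=0.166$, and for $k=400$ the formula gives about $7$. This ignores the remainders in $k$ and $v$, so it is only an order of magnitude.

\section{Summary and discussions}\label{sec:summary}

Anonymous rich lists identify the long-run effect of policy on the Pareto exponent, provided that their levels are kept and consecutive lists are analyzed jointly. The information about the size of the effect grows linearly in the number of years and only logarithmically in the length of the list. Linking the entries of existing lists is therefore worth much more than lengthening them.

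The results have three limitations. First, they concern the limit in which $n\to\infty$ before $k$ and $T$. They describe the period before fortunes founded after the reform reach the list. Second, growth shocks are independent of wealth and of past shocks, so persistent types are excluded. Third, Theorem \ref{thm:minimax} assumes bounded shocks. For lognormal shocks we have proved identification, the information bound, and an approximation of the score, but we have not constructed an estimator that is efficient with unknown nuisance parameters.

\appendix
\section{Mathematical proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the constants in the relevant Condition. Norms of functions and random variables are $L^2$ norms.

\subsection{Preliminary lemmas}

We use the following facts about a Poisson process $\eta$ with $\sigma$-finite intensity $\nu$ (Last and Penrose, 2017, Chapters 12 and 18). Let $D_eF=F(\eta+\delta_e)-F(\eta)$. The \emph{kernels} of a square-integrable $F$ are $f_j(e_1,\dots,e_j)=\E D_{e_1}\cdots D_{e_j}F$. Let $I_j$ be the $j$-fold Wiener--It\^o integral, and let $\tilde h$ be the symmetrization of $h$. Then $I_j(h)=I_j(\tilde h)$ has mean zero, and
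\begin{equation}\label{eq:fock}
\Var F=\sum_{j\ge1}\frac{\|f_j\|^2}{j!},\qquad\E[FI_j(h)]=\langle f_j,h\rangle,\qquad\E I_j(h)^2=j!\,\|\tilde h\|^2 .
\end{equation}
For integrable $h$, we have $I_1(h)=\sum_{e\in\eta}h(e)-\int h\,d\nu$ and
\begin{equation}\label{eq:I2}
I_2(h)=\sum_{e\ne e'}\tilde h(e,e')-2\sum_e\int\tilde h(e,\cdot)\,d\nu+\int h\,d\nu^2 .
\end{equation}

The sequence $(\Pi_t)$ is a Markov chain. Put $q=\max_t\sqrt{1-p_t}<1$.

\begin{lemma}\label{lem:mix}
If $r_t$ is a square-integrable function of $(\Pi_{t-1},\Pi_t)$ for each $t$, then $\Var\sum_tr_t\le\{1+2/(1-q)\}\sum_t\Var r_t$.
\end{lemma}

\begin{proof}
Let $G$ be a bounded function of $\Pi_t$ with kernels $f_j$. A point added to $\Pi_{t-1}$ either exits or moves according to $\mu_t$. Hence $\E[G\mid\Pi_{t-1}]$ has kernels $P^{\otimes j}f_j$, where $Pf(y)=\int f(y+u)\mu_t(du)$. By Cauchy--Schwarz, $(Pf)^2\le q^2P(f^2)$. So $P$ has norm at most $q$ between the $L^2$ spaces of the two intensities, and \eqref{eq:fock} gives $\Var\E[G\mid\Pi_{t-1}]\le q^2\Var G$. This extends to square-integrable $G$. Iterating gives $|\Cov(r_s,r_t)|\le q^{t-s-1}\sd(r_s)\sd(r_t)$ for $s<t$, and summing proves the claim.
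\end{proof}

Define the random set of paths that would reach some list,
\[
Z=\{\gamma:\gamma_t\ge y_{(k)t}\text{ for some }t\}.
\]
Both the named and the anonymous lists are functions of the restriction $\eta_Z$. Let
\[
\Gamma_b=\{\gamma:\max_t\gamma_t\ge-b\},\qquad\pi_b=\P(\min_ty_{(k)t}<-b).
\]
By \eqref{eq:marginal}, $\nu(\Gamma_b)\le e^{\alpha b}\sum_tA_t$, and $\pi_b$ decays faster than any exponential as $b\to\infty$.

\begin{lemma}\label{lem:stop}
Let $F$ be a bounded function of $\eta_Z$.

(i) For $j\in\{1,2\}$ and $h\in L^1\cap L^2(\nu^j)$,
\[
(\E[FI_j(h)])^2\le j!\,\Var F\int h(\gamma^1,\dots,\gamma^j)^2\sum_{i\le j}\P(\gamma^i\in Z)\,d\nu^j .
\]

(ii) Let $\nu_\theta$ have a density that is continuously differentiable in $\theta$, with $\alpha$ and the $A_t$ bounded away from $0$ and $\infty$. Suppose that the integral of $\sup_\theta(\nu_\theta+|\dot\nu_\theta|)$ over $\Gamma_b$ grows at most exponentially in $b$. Then $\partial_\theta\E F=\int\E[D_\gamma F]\,\dot\nu_\theta(d\gamma)$, and the integral converges absolutely.
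\end{lemma}

\begin{proof}
(i) The restriction $\eta_Z$ is finite and determines $Z$. It equals a given admissible configuration exactly when $\eta$ contains that configuration and has no other point in the corresponding set $Z$. By the Mecke formula, given $\eta_Z$, the rest of $\eta$ is therefore Poisson with intensity $\nu$ restricted to $Z^c$. As a function of this remainder, $I_j(h)$ has $j$th kernel $j!\tilde h$. By \eqref{eq:fock},
\[
\Var(I_j(h)\mid\eta_Z)\ge j!\int_{(Z^c)^j}\tilde h^2\,d\nu^j .
\]
Subtracting the expectation of this from $\Var I_j(h)=j!\|\tilde h\|^2$ gives
\[
\Var\E[I_j(h)\mid\eta_Z]\le j!\int\tilde h^2\sum_i\P(\gamma^i\in Z)\,d\nu^j.
\]
The weight is symmetric, so replacing $\tilde h$ by $h$ can only increase the integral. Now apply Cauchy--Schwarz.

(ii) The variable $F_b=F\one\{\min_ty_{(k)t}\ge-b\}$ depends only on $\eta$ restricted to $\Gamma_b$, which has finite intensity. Differentiating the series for its expectation term by term gives $\partial_\theta\E F_b=\int_{\Gamma_b}\E[D_\gamma F_b]\,d\dot\nu_\theta$. On the event $\{\min_ty_{(k)t}\ge-b\}$ we have $D_\gamma F_b=D_\gamma F$, and both vanish if $\gamma\notin\Gamma_b$. Since $\pi_b$ decays faster than any exponential, the claimed integral converges absolutely, and $\partial_\theta\E F_b$ converges to it uniformly in $\theta$. Also $\E F_b\to\E F$.
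\end{proof}

\subsection{Proof of Propositions \ref{prop:limit} and \ref{prop:ident}}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
The mean measure of the $n$ shifted original paths has a density with respect to $\nu$. It equals $e^{\alpha y}f(y)/(A\alpha)$ at $y=\gamma_0+(\log n)/\alpha$, so it is bounded and tends to one. The mean measures thus converge in total variation on $\Gamma_b$. By the Poisson approximation to the binomial law, so do the point processes on $\Gamma_b$. Markov's inequality with exponent $2\alpha$ shows that the probability that any later entrant reaches the shifted level $-b$ by date $T$ is $O(n\cdot n^{-2})$. Finally let $b\to\infty$, so that $\pi_b\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ident}]
(i) By \eqref{eq:marginal}, the gaps are the order statistics of $k-1$ independent exponential variables with rate $\alpha$. Translating each $\mu_t$ by a constant $d_t$ translates each $\Pi_t$ and leaves all gaps unchanged. The choice $d_t=-z_t^{-1}\log M_t(z_t)$ makes $\alpha_t^*$ equal to any given $z_t>0$.

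(ii) The first formula follows from (i). The points $\max\{\gamma_{t-1},\gamma_t-u\}=\gamma_{t-1}+(\Delta-u)_+$ form a Poisson process with intensity $A_{t-1}V\alpha e^{-\alpha y}$, where $V=\E e^{\alpha(\Delta-u)_+}$ is the left side of \eqref{eq:ident}. Its largest point is $\max\{y_{(1),t-1},y_{(1)t}-u\}$, which therefore has the law of $y_{(1),t-1}+(\log V)/\alpha$. Taking expectations gives \eqref{eq:ident}. With $x=e^{\alpha u}$, this determines $\int(e^{\alpha v}-x)_+\mu_t(dv)$ for all $x>0$. The second distributional derivative of that function is the image of $\mu_t$ under $v\mapsto e^{\alpha v}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:info}}

Replace $\gamma_t$ by $\alpha\gamma_t-\log A_t$. This map does not depend on $\theta$. It preserves $\cJ_t$, and it preserves Condition \ref{c2} with a new constant. We may thus assume that $\alpha=A_t=M_t(1)=1$.

We first study one transition and drop the subscript $t$. Write $(\Pi,\Pi')=(\Pi_{t-1},\Pi_t)$ and
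\[
\tilde\mu(u)=e^u\mu(u),\qquad\kappa(u)=e^{u/2}\mu(u),\qquad s=\dot\mu/\mu .
\]
Then $\int\tilde\mu=1$, $\int s\tilde\mu=0$, and $\int\kappa\le q$. The \emph{links} $(\gamma_{t-1},\gamma_t)$ of the fortunes alive at $t-1$ form a Poisson process with intensity
\[
N(dy,dy')=e^{-y}\mu(y'-y)\,dy\,dy'=e^{-y'}\tilde\mu(y'-y)\,dy\,dy',\qquad N(dy,\dagger)=pe^{-y}dy .
\]
A function of the links is \emph{anonymous} if it depends only on $(\Pi,\Pi')$.

Define $J:L^2(\R)^2\to L^2(N)$ by $J\phi(y,y')=e^{y/2}\phi_0(y)+e^{y'/2}\phi_1(y')$, where the second term is zero at $y'=\dagger$. Functions in its range are called \emph{additive}. If $K$ is convolution with $\kappa$, then
\[
\Sigma:=J^*J=\begin{pmatrix}I&K^*\\K&I\end{pmatrix}.
\]
Since $\|K\|_{\rm op}\le q$, both $\Sigma$ and $\Sigma^{-1}$ are bounded.

For an interval $W$ that is bounded below, put
\[
s^W(y,y')=\one_W(y')s(y'-y),\qquad s^W(y,\dagger)=-\frac1p\int_W\dot\mu(y'-y)\,dy',\qquad S^W=I_1(s^W).
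\]
Cauchy--Schwarz gives $\|s^W\|^2\le C\int_We^{-y'}dy'$, and $s^W$ is integrable. Under $N$, it has mean zero given $y$ by construction. It has mean zero given any finite $y'$ because $\int s\tilde\mu=0$. So $s^W$ is orthogonal to all additive functions.

Define two operators, both set to zero at $y'=\dagger$, by
\begin{align*}
(\Psi f)(y,y')&=f(y,y')-f(y,\dagger)-\int\tilde\mu(y'-b)\{f(b,y')-f(b,\dagger)\}\,db,&&f\in L^2(N),\\
(Rf)(y,y')&=\int\tilde\mu(y'-b)\big\{f((b,y'),(y,\dagger))-f((y,y'),(b,\dagger))\big\}\,db,&&f\in L^2(N^2).
\end{align*}
The operator $\Phi=I-\Psi$ maps $L^2(N)$ boundedly into the additive functions. Indeed, $\int f(y,\dagger)^2e^{-y}dy\le\|f\|^2/p$, and the integral over $b$ is a conditional expectation given $y'$.

\begin{lemma}[Exchange of pasts]\label{lem:swap}
Let $G$ be bounded and anonymous, with kernels $f_j$ with respect to the link process.

(i) We have $\Psi f_1=Rf_2$ and $\Psi f_2(\cdot,e)=Rf_3(\cdot,\cdot,e)$. Also $\|e^{-y'/2}Rf\|\le C\|f\|$ for all $f\in L^2(N^2)$.

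(ii) If $W$ is bounded, then $\E[GS^W]=\E[GI_2(h^W)]$, where
\[
h^W\big((y'-u,y'),(y'-v,\dagger)\big)=p^{-1}\one_W(y')\,e^{y'}\mu(v)\{s(v)-s(u)\}
\]
and $h^W$ vanishes on all other ordered pairs of links.
\end{lemma}

\begin{proof}
Adding the links $(y,y')$ and $(b,\dagger)$ has the same effect on $(\Pi,\Pi')$ as adding $(b,y')$ and $(y,\dagger)$. Adding two links $e,e'$ changes $G$ by $D_eG+D_{e'}G+D_eD_{e'}G$. Hence
\[
f_1(y,y')+f_1(b,\dagger)+f_2((y,y'),(b,\dagger))=f_1(b,y')+f_1(y,\dagger)+f_2((b,y'),(y,\dagger)).
\]
Integrating against $\tilde\mu(y'-b)\,db$ gives $\Psi f_1=Rf_2$. The second identity is the first one applied to the anonymous function $D_eG$.

By Jensen's inequality, the first term of $e^{-y'/2}Rf$ has squared norm at most
\[
\iiint e^{-y}\mu(y'-y)\,e^{-y'}\tilde\mu(y'-b)f((b,y'),(y,\dagger))^2\,db\,dy\,dy'\le\frac{\|\mu\|_\infty}{p}\|f\|^2 .
\]
The second term obeys the same bound, by Cauchy--Schwarz in $b$ and
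\[
\int\frac{\tilde\mu(y'-b)^2}{pe^{-b}}\,db=\frac{e^{y'}}p\int\mu\tilde\mu\le e^{y'}\frac{\|\mu\|_\infty}p .
\]

For (ii), orthogonality gives $\E[GS^W]=\langle s^W,f_1\rangle=\langle s^W,\Psi f_1\rangle=\langle s^W,Rf_2\rangle$. In the coordinates $(y',u,v)$, the density of $N^2$ is $pe^{-2y'}\tilde\mu(u)e^v$. Dividing the two terms of $\langle s^W,Rf\rangle$ by this density shows that
\begin{equation}\label{eq:adjoint}
\langle s^W,Rf\rangle=\langle h^W,f\rangle\qquad\text{for all }f\in L^2(N^2).
\end{equation}
The function $h^W$ is integrable, and it is square integrable because
\begin{equation}\label{eq:h2}
(h^W)^2\,dN^2=p^{-1}\one_W(y')\,\tilde\mu(u)\kappa(v)^2\{s(v)-s(u)\}^2\,du\,dv\,dy' .
\end{equation}
The claim follows from \eqref{eq:fock}.
\end{proof}

The factor $e^{-y'}$, which counts the people at level $y'$, has cancelled in \eqref{eq:h2}. This is the source of the logarithm. The next lemma finds the constant.

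\begin{lemma}\label{lem:quad}
Let $L=\log(k/2)$, $W=(-L,0]$, and $\bar S=\E[S^W\mid\Pi,\Pi']$. There is a quadratic statistic $Q^\circ$ of the points of $\Pi$ and $\Pi'$ in $W$ such that
\[
\|\bar S-Q^\circ\|\le C,\qquad\big|\|Q^\circ\|-\sqrt{L\cJ}\big|\le C,\qquad\E(Q^\circ)^4\le Ck^8 .
\]
\end{lemma}

\begin{proof}
We identify Hilbert--Schmidt operators with their kernels, so that $\|\cdot\|$ is the Hilbert--Schmidt norm. Define
\[
\dot\Sigma_W=\begin{pmatrix}0&\dot K^*\one_W\\\one_W\dot K&0\end{pmatrix},\qquad
\Omega=\tfrac12\Sigma^{-1}\dot\Sigma_W\Sigma^{-1},\qquad g=J\Omega J^*\in L^2(N^2).
\]
Let $w(x)=\min\{1,e^{x/2}\}$, with $w(\dagger)=0$.

\emph{Step 1: deterministic estimates.} We claim that
\begin{equation}\label{eq:det}
\|w\Omega\|+\|\one_{W^c}\Omega\|\le C,\qquad\big|2\|g\|^2-L\cJ\big|\le C .
\end{equation}
Since $\int\kappa\le q$, the series $\Sigma^{-1}=\sum_{j\ge0}(I-\Sigma)^j$ shows that $\Sigma^{-1}$ is convolution with a matrix $\varsigma$ of signed measures satisfying $\int(1+|b|)\,|\varsigma|(db)\le C$. In particular, the kernel of $\Omega$ is bounded by $C$. For $\chi=w$ or $\chi=\one_{W^c}$, we have $\int_W\chi(x+b)^2dx\le1+|b|$. Therefore
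\[
\|\chi(\cdot+b)\dot\Sigma_W\|^2=\int\dot\kappa(u)^2\int_W\{\chi(x+b)^2+\chi(x-u+b)^2\}\,dx\,du\le C(1+|b|).
\]
Minkowski's inequality gives $\|\chi\Sigma^{-1}\dot\Sigma_W\|\le C$, which proves the first claim.

Next, $2\|g\|^2=\frac12\tr[(\Sigma^{-1}\dot\Sigma_W)^2]$, and this trace equals
\[
\int\tr\big[\varsigma(db)\,\dot\Sigma_W(x-b,x-u)\,\varsigma(db')\,\dot\Sigma_W(x-u-b',x)\big]\,dx\,du .
\]
In each term, $x$ enters only through the indicators of two translates of $W$. The integral over $x$ thus differs from $L$ by at most $|b|+|b'|+|u|$. Replacing it by $L$ costs at most $C$, because $\varsigma$ has a first moment and $\dot\kappa$ has Gaussian tails. After this replacement, Parseval's identity turns the expression into
\[
\frac L{2\pi}\int\tr\bigg[\bigg\{\begin{pmatrix}1&\bar\rho\\\rho&1\end{pmatrix}^{-1}\begin{pmatrix}0&\dot{\bar\rho}\\\dot\rho&0\end{pmatrix}\bigg\}^2\bigg]d\omega=2L\cJ .
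\]

\emph{Step 2: orthogonality.} Let $d=\tilde h^W-g$. We claim that $\langle d,J\Omega'J^*\rangle=0$ for every symmetric Hilbert--Schmidt operator $\Omega'$. By linearity and continuity it is enough to take $\Omega'=\phi\otimes\phi$. Writing $J\phi=\psi_0(y)+\psi_1(y')$, we find
\[
R(J\phi\otimes J\phi)(y,y')=\psi_1(y')\Big\{\psi_0(y)-\int\tilde\mu(y'-b)\psi_0(b)\,db\Big\}.
\]
The second term depends only on $y'$, so it integrates to zero against $s^W$. By \eqref{eq:adjoint},
\[
\langle h^W,J\phi\otimes J\phi\rangle=\langle\phi_1,\one_W\dot K\phi_0\rangle=\tfrac12\langle\phi,\dot\Sigma_W\phi\rangle=\langle\phi,\Sigma\Omega\Sigma\phi\rangle=\langle g,J\phi\otimes J\phi\rangle .
\]

\emph{Step 3: the remainder is bounded.} Let $G$ be bounded and anonymous, with kernels $f_j$. The function $(\Phi\otimes\Phi)f_2$ has the form considered in Step 2. Also $I-\Phi\otimes\Phi=\Psi\otimes I+\Phi\otimes\Psi$, and $d$ and $f_2$ are symmetric. So Lemma \ref{lem:swap}(ii) gives
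\[
\E[G(S^W-I_2(g))]=\langle d,f_2\rangle=\langle d,(\Psi\otimes(I+\Phi))f_2\rangle .
\]
Let $w_1$ be $w$ evaluated at the endpoint $y'$ of the first link. We have $w_1^{-1}\le1+e^{-y'/2}$, and $\Psi f$ vanishes where $w_1$ does. Lemma \ref{lem:swap}(i) and \eqref{eq:fock} give
\[
\|w_1^{-1}(\Psi\otimes I)f_2\|\le C(\|f_2\|+\|f_3\|)\le C\sd(G).
\]
The bounded operator $I+\Phi$ acts on the second link and commutes with $w_1$. Hence $|\langle d,f_2\rangle|\le C\|w_1d\|\sd(G)$.

By \eqref{eq:h2}, $\|w_1\tilde h^W\|^2\le C\int_We^{y'}dy'\le C$. Also $\int w(y+u)^2\mu(u)\,du\le w(y)^2$, which implies $\|w(y')J\phi\|\le\sqrt2\|w\phi\|$. Thus $\|w_1g\|\le C\|w\Omega\|\le C$ by \eqref{eq:det}. Taking the supremum over $G$, we obtain
\begin{equation}\label{eq:proj}
\|\bar S-\E[I_2(g)\mid\Pi,\Pi']\|\le C .
\end{equation}

\emph{Step 4: an anonymous version.} Let $\Omega^\circ=\one_W\Omega\one_W$ and $g^\circ=J\Omega^\circ J^*$. Put $\beta_{ij}(x,x')=e^{(x+x')/2}\Omega^\circ_{ij}(x,x')$. These functions are bounded by $C$ and supported on $W^2$, and
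\[
g^\circ((y_1,y_1'),(y_2,y_2'))=\beta_{00}(y_1,y_2)+\beta_{01}(y_1,y_2')+\beta_{01}(y_2,y_1')+\beta_{11}(y_1',y_2').
\]
Define
\[
Q^\circ=I_2(g^\circ)+2I_1(\beta_{01}).
\]
In formula \eqref{eq:I2} for $I_2(g^\circ)$, the function $2\beta_{01}$ is summed over all pairs in $\Pi\times\Pi'$ except the true links. The term $2I_1(\beta_{01})$ restores those pairs, and every other term is already anonymous. So $Q^\circ$ depends only on the points of $\Pi$ and $\Pi'$ in $W$.

By \eqref{eq:det}, $\|g-g^\circ\|\le C$ and $\int\beta_{01}^2\,dN\le\|\mu\|_\infty\|w\Omega\|^2\le C$. Hence $\|Q^\circ-I_2(g)\|\le C$. Together with \eqref{eq:proj} and \eqref{eq:det}, this proves the first two assertions. Finally $|Q^\circ|\le C\{k+\Pi(W)+\Pi'(W)\}^2$, and both counts are Poisson with mean below $k$. This proves the third.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Restore the subscript $t$, and let $F$ be a bounded function of the anonymous lists. Condition \ref{c2} implies the hypothesis of Lemma \ref{lem:stop}(ii), with $\dot\nu=\sum_ts_t^\R(\gamma_{t-1},\gamma_t)\,\nu$. Uniformly in $W$, the function $|s_t^W|$ is at most $C\{1+(y'-y)^2\}$ on surviving links and at most $C$ on exits. This bound is integrable against $|\E D_\gamma F|\,d\nu$, as in that lemma. Dominated convergence and \eqref{eq:fock} give
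\[
\partial_\theta\E F=\lim_{b\to\infty}\E\Big[F\sum_tS_t^{(-b,\infty)}\Big].
\]
We split $(-b,\infty)$ at $-L$ and at $0$.

Given the links at date $t$, the earlier and the later configurations are independent, with laws that depend only on $\Pi_{t-1}$ and on $\Pi_t$, respectively. So the conditional expectation of $F$ given those links is anonymous. It follows that $\E[FS_t^{(-L,0]}]=\E[F\bar S_t]$, and that Lemma \ref{lem:swap}(ii) holds with $F$ in place of $G$.

\emph{The top.} The variables $S_t^{(0,\infty)}$ are martingale differences with variance at most $C$. Their contribution is at most $C\sqrt T\sd(F)$.

\emph{The bottom.} For $W=(-b,-L]$, the contribution equals $\E[FI_2(\sum_th_t^W)]$, where $h_t^W$ is now viewed as a function of two paths. It vanishes unless the second path exits at date $t$, so the supports are disjoint in $t$. Since $e^{-y_{(k)r}}$ has the Gamma$(k)$ law, Markov's inequality gives
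\[
\P(\gamma\in Z)\le\sqrt k\sum_{r=0}^Te^{\gamma_r/2}.
\]
Under $\nu$, given the link at date $t$, the later increments have laws $\mu_r+p_r\delta_\dagger$ and the earlier ones have laws $\tilde\mu_r$, all independent. Moreover,
\[
\int e^{u/2}\mu_r(u)\,du=\int e^{-u/2}\tilde\mu_r(u)\,du\le q .
\]
The conditional mean of $\sum_re^{\gamma_r/2}$ is therefore at most $(e^{\gamma_{t-1}/2}+e^{\gamma_t/2})/(1-q)$. By Lemma \ref{lem:stop}(i) and \eqref{eq:h2}, the squared contribution is at most
\[
CT\sqrt k\,\Var F\int_{-\infty}^{-L}e^{y'/2}dy'\le CT\Var F,
\]
uniformly in $b$.

\emph{The middle.} Put $V=\sum_t\bar S_t$. We have shown that $|\partial_\theta\E F-\E[FV]|\le C\sqrt T\sd(F)$. By the Riesz representation theorem, the score exists and
\begin{equation}\label{eq:score}
\|S-\E[V\mid\text{lists}]\|\le C\sqrt T .
\end{equation}
On the event $O_t=\{y_{(k),t-1}\le-L,\ y_{(k)t}\le-L\}$, the lists determine $Q_t^\circ$. So
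\begin{equation}\label{eq:Q}
Q=\sum_tQ_t^\circ\one_{O_t}
\end{equation}
is a function of the lists. The number of points of $\Pi_t$ above $-L$ is Poisson with mean $k/2$, which gives $\P(O_t^c)\le2e^{-ck}$. Lemma \ref{lem:quad} and Cauchy--Schwarz yield $\|\bar S_t-Q_t^\circ\one_{O_t}\|\le C$. By Lemma \ref{lem:mix}, $\Var(V-Q)\le CT$. Combining this with \eqref{eq:score}, we get $\Var(S-Q)\le CT$ and $\|S-V\|\le C\sqrt T$.

The $\bar S_t$ are martingale differences, so $\|V\|^2=\sum_t\|\bar S_t\|^2$. By Lemma \ref{lem:quad}, $\|\bar S_t\|$ is within $C$ of $\sqrt{\cJ_t\log k}$. The triangle inequality in $\R^T$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax} and Corollary \ref{cor:reg}}

\begin{lemma}\label{lem:U}
Assume Condition \ref{c1}. Run steps 3 and 4 of Algorithm \ref{alg} with a nonrandom $a\in[\ua,\oa]$ such that $\epsilon:=|a-\alpha|\le K_0(kT)^{-1/2}$. If $|\varphi|\le1$, then, with $C$ depending also on $K_0$,
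\begin{align*}
\Big|\E U_t(\varphi)-\int\varphi\,d\mu_t\Big|&\le\frac C{\sqrt{T\log k}},&\Var U_t(\varphi)&\le\frac C{\log k},\\
|\E\widehat M_t(a)-M_t(a)|&\le\frac C{\sqrt{kT}},&\Var\widehat M_t(a)&\le\frac Ck .
\end{align*}
\end{lemma}

\begin{proof}
In random order, the $\xi_{jt}$ are independent exponential variables $\xi_1,\dots,\xi_m$ with rate $\alpha$. Let $\xi_j'=\xi_j+\Delta_j$ be their true successors. Every fortune that ends more than $B$ above $y_{(k),t-1}$ is one of these successors. There are at most $m$ such fortunes, so all of them are listed. Since $H^\sharp$ vanishes for $y'\le B$,
\[
U_t(\varphi)=\frac1{ma\ell}\sum_{i,j\le m}H^\sharp(\xi_j,\xi_i'),
\]
where the pairs $(\xi_j,\xi'_j)$ are independent and identically distributed. On $(B,\infty)$, the density of $\xi_j'$ is $M_t(\alpha)\alpha e^{-\alpha y'}$. The count in $\widehat M_t(a)$ is thus binomial with success probability $M_t(\alpha)e^{-\alpha B}$, which gives the second line.

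Note that $\ell\ge c$ and $\epsilon\ell\le C$. Hence $|H^\sharp(y,y')|\le Ce^{\alpha y}$. Its support lies in $\{0<y\le\ell+5B,\ |y'-y|\le7B\}$. The three shifted terms of $H^\sharp$ vanish when $|y'-y|\le B$. For a true match, therefore,
\[
\E H^\sharp(\xi_1,\xi_1')=\int\varphi(u)\int_{B-u}^{B+\ell-u}\alpha e^{(a-\alpha)y}\,dy\,\mu_t(du)=a\ell\Big\{\int\varphi\,d\mu_t+O(\epsilon\ell)\Big\},
\]
and $\E H^\sharp(\xi_1,\xi_1')^2\le Ce^{\alpha\ell}\le Ck$.

Now consider a false match $Y=H^\sharp(\xi_1,\xi_2')$. The bound on $H^\sharp$ gives $\E Y^2\le C\ell$. Integrating the difference in $y$ against $e^{-\alpha y}$ produces the factor $1-e^{3(a-\alpha)B}$. Integrating the difference in $y'$ against $e^{-\alpha y'}$ produces the factor $1-e^{6(a-\alpha)B}$. Both are $O(\epsilon)$, so
\[
|\E[Y\mid\xi_1]|+|\E[Y\mid\xi_2']|\le C\epsilon,\qquad|\E Y|\le C\epsilon^2 .
\]
The bias is thus $O(\epsilon\ell+k\epsilon^2/\ell)$, which is $O((T\ell)^{-1/2})$ because $\ell^3\le Ck$. Hoeffding's variance formula for the sum over $i\ne j$, together with the bound for true matches, gives
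\[
\Var U_t(\varphi)\le C\,\frac{mk+m^2\ell+m^3\epsilon^2}{m^2\ell^2}\le\frac C\ell .\qedhere
\]
\end{proof}

Since $M_t$ is convex, $M_t(0)\le1-p_0$, and $M_t(\alpha_t^*)=1$, we have
\begin{equation}\label{eq:slope}
(M_t(z)-1)(z-\alpha_t^*)\ge c_0(z-\alpha_t^*)^2\quad\text{for }z\ge0,\qquad c_0=p_0/\oa .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Upper bound without names.} By Lemma \ref{lem:mix}, the average of the $\xi_{jt}$ has mean $1/\alpha$ and variance at most $C/(kT)$. So for a large constant $K_0$, the number $a$ lies within $K_0(kT)^{-1/2}$ of $\alpha$ with probability at least $0.99$. There are at most $2K_0+1$ such grid points. By a union bound, it is enough to prove the rate, with arbitrarily high probability, for each of them held fixed.

Let $E(z)=T^{-1}\sum_t\widehat M_t(z)-M(z)$. For $j\ge1$, the $j$th derivative of $\widehat M_t$ is $U_t(u\mapsto u^je^{zu})$. Put $R_0=|E(a)|$ and
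\[
R_1=\sup_{[\ua,\oa]}|E'|\le|E'(\ua)|+\int_{\ua}^{\oa}|E''(z)|\,dz .
\]
Lemmas \ref{lem:mix} and \ref{lem:U} give $\|R_0\|\le C(kT)^{-1/2}$ and $\|R_1\|\le C(T\log k)^{-1/2}$. By \eqref{eq:slope} and the definition of $\widehat\alpha^*$,
\[
c_0|\widehat\alpha^*-\alpha^*|\le|E(\alpha^*)|+|E(\widehat\alpha^*)|\le2R_0+R_1\{2(\delta+\epsilon)+|\widehat\alpha^*-\alpha^*|\}.
\]
If $T\log k$ exceeds a large constant, then $R_1\le c_0/2$ with the required probability, and the rate follows. Otherwise $kT$ is bounded, and the claim is trivial because $|\widehat\alpha^*-\alpha^*|\le\oa$.

\emph{Upper bound with names.} A fortune with $\xi_{jt}>2B$ is on the next list unless it exits, so its shock is observed. The number of such fortune-years has mean $mTe^{-2\alpha B}$ and, by Lemma \ref{lem:mix}, variance at most $CkT$. The sum of $e^{z\Delta}-M(z)$ over them, with $e^{z\dagger}=0$, is a martingale with variance at most $CkT$. The same holds for its derivative in $z$. The sample mean of $e^{z\Delta}$ therefore estimates $M$ uniformly on $[\ua,\oa]$ at rate $(kT)^{-1/2}$. By \eqref{eq:slope}, the point where it is closest to one estimates $\alpha^*$ at that rate.

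\emph{Lower bounds.} Suppose that along a curve in $\mathcal P_\delta$ we have $|\partial_\theta\E F|\le\sqrt{\cI}\sd(F)$ for all bounded functions $F$ of the data. Parameter values at most $\cI^{-1/2}$ apart then give laws within $1/2$ in total variation. At one of the two values, any estimator errs by at least half the difference in $\alpha^*$ with probability at least $1/4$. We construct one curve for each term of the rate.

Since $(1-p_0)e^{\oa B}>1$, we can choose $a_0\in(\ua,\oa)$ and a measure $\mu^0$, uniform on a subinterval of $[-B,B]$, whose mass is less than $1-p_0$ and whose transform satisfies $M^0(a_0)=1$.

For the logarithmic term, let $\alpha=a_0-c\delta$ with $c$ small. Put $\psi=\log M^0$ and
\[
\mu_\theta(du)=\{1+\theta(u-\psi'(\alpha))\}\mu^0(du).
\]
Then $M_\theta(z)=M^0(z)\{1+\theta(\psi'(z)-\psi'(\alpha))\}$, so $M_\theta(\alpha)$ does not depend on $\theta$. On $[\ua,\oa]$, the function $\psi''$ is bounded above and away from zero, and $\psi'(a_0)>0$. Hence $|M_\theta(a_0)-1|\asymp|\theta|\delta$ and $|\alpha_\theta^*-a_0|\asymp|\theta|\delta$ for small $|\theta|$. On a fixed interval around zero, the curve stays in $\mathcal P_\delta$ and satisfies Condition \ref{c2}, uniformly in $\delta$. Theorem \ref{thm:info} gives $\cI_{k,T}\le CT\log k$. Therefore $R_{k,T}(\delta)\ge c\delta(T\log k)^{-1/2}$.

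For the other term, let $\alpha=\theta$ vary near $a_0$, and take $A=k$ and $\mu_\theta(du)=e^{(a_0-\theta)u}\mu^0(du)$. Then $\alpha^*=\alpha=\theta$ and $A_t=k$, so the curve lies in $\mathcal P_0$. Let $r$ be the last date at which a path is alive. Up to a factor free of $\theta$, its density is $\theta e^{-\theta\gamma_r}p_\theta^{\one\{r<T\}}$. The logarithmic derivative $s(\gamma)$ thus satisfies $|s(\gamma)|\le C+|\gamma_r|$. Shocks are bounded and the remaining lifetime has a geometric tail, so the mean of $s^2$ given $\gamma_t=y$ is at most $C(1+y^2)$. Since $ke^{-\theta y_{(k)t}}$ has the Gamma$(k)$ law, $\P(y_{(k)t}\le y)\le\min\{1,2e^{2\theta y}\}$. Hence
\[
\int s(\gamma)^2\,\P(\gamma\in Z)\,d\nu\le C(T+1)\int(1+y^2)\min\{1,2e^{2\theta y}\}\,k\theta e^{-\theta y}dy\le CkT .
\]
Apply Lemma \ref{lem:stop}(ii), and then Lemma \ref{lem:stop}(i) to $s\one_{\Gamma_b}$ with $b\to\infty$. This gives $|\partial_\theta\E F|\le C\sqrt{kT}\sd(F)$ for every bounded function $F$ of the named lists. Thus $R_{k,T}(\delta)\ge R_{k,T}^{\rm named}(\delta)\ge c(kT)^{-1/2}$.
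\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
As above, we may hold $a$ fixed. Put $z_t(\theta)=1/\Lambda(X_t^\intercal\theta)$ and
\[
G(\theta)=T^{-1}\sum_tX_t\{M_t(z_t(\theta))-1\},
\]
and let $\widehat G$ be the same expression with $\widehat M_t$. By Lemmas \ref{lem:mix} and \ref{lem:U}, $\widehat G-G$ and each of its derivatives in $\theta$ have $L^2$ norm $O((T\log k)^{-1/2})$, uniformly on $\Theta$. Sobolev's inequality gives the same bound for $\sup_\Theta|\widehat G-G|$. By \eqref{eq:slope} and $\Lambda'>0$,
\[
-(\theta-\theta_0)^\intercal G(\theta)\ge\frac cT\sum_t\{X_t^\intercal(\theta-\theta_0)\}^2\ge c|\theta-\theta_0|^2 .
\]
Since $G(\theta_0)=0$, we conclude that $c|\widehat\theta-\theta_0|\le|G(\widehat\theta)|\le2\sup_\Theta|\widehat G-G|$.
\end{proof}

\subsection{Proof of Section \ref{sec:model} results}

\begin{proof}[Proof of Proposition \ref{prop:model}]
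Along the curve, $\alpha^*(\alpha^*-1)=\alpha(\alpha-1)-2v^{-1}\log M(\alpha)$. Differentiating in $\theta=\log v$ gives
\[
(2\alpha^*-1)\dot\alpha^*=\alpha(\alpha-1)-\alpha^*(\alpha^*-1)=(\alpha-\alpha^*)(\alpha+\alpha^*-1).
\]
The bound $(\dot\alpha^*)^2/\cI_{k,T}$ now follows from Theorem \ref{thm:info}.

Substitute $\omega=x/\sqrt v$ in \eqref{eq:J}. Then $r:=|\rho|^2=\exp(-x^2-\lambda-v\alpha^2/4)$ and $\dot\rho/\rho=X+iY$, where
\[
X=-\tfrac12\{x^2+v(3\alpha^2/4-\alpha/2)\},\qquad Y=\tfrac12\sqrt v\,x(\alpha-1).
\]
Consequently
\[
\alpha\sqrt v\,\cJ=\frac1{2\pi}\int\Big\{X^2\frac{r(1+r)}{(1-r)^2}+Y^2\frac r{1-r}\Big\}dx .
\]
Since $1-r\ge c\min\{1,x^2+v\}$, dominated convergence applies as $v\to0$. Using $r(1+r)/(1-r)^2=\sum_{j\ge1}(2j-1)r^j$, the limit is
\[
\frac1{8\pi}\sum_{j\ge1}(2j-1)\int x^4e^{-jx^2}dx=\frac3{32\sqrt\pi}\sum_{j\ge1}\frac{2j-1}{j^{5/2}} .\qedhere
\]
\end{proof}

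\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, Z., and T. Hsing (2005). The broken sample problem. \emph{Probability Theory and Related Fields} 131, 528--552.

Beare, B. K., and A. A. Toda (2022). Determination of Pareto exponents in economic models driven by Markov multiplicative processes. \emph{Econometrica} 90, 1811--1833.

Bi, H., B. Schmitzer, and T. D. Stier (2026). Density estimation from batched broken random samples. arXiv:2602.09833.

Brown, B. M., and S. I. Resnick (1977). Extreme values of independent stochastic processes. \emph{Journal of Applied Probability} 14, 732--739.

Cap\'era\`a, P., A.-L. Foug\`eres, and C. Genest (1997). A nonparametric estimation procedure for bivariate extreme value copulas. \emph{Biometrika} 84, 567--577.

Chandrasekhar, S. (1943). Stochastic problems in physics and astronomy. \emph{Reviews of Modern Physics} 15, 1--89.

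DeGroot, M. H., and P. K. Goel (1980). Estimation of the correlation coefficient from a broken random sample. \emph{Annals of Statistics} 8, 264--278.

Fernholz, R. T. (2017). The distributional effects of progressive capital taxes. Working paper.

Gabaix, X., J.-M. Lasry, P.-L. Lions, and B. Moll (2016). The dynamics of inequality. \emph{Econometrica} 84, 2071--2111.

Gomez, M. (2023). Decomposing the growth of top wealth shares. \emph{Econometrica} 91, 979--1024.

Gomez, M. (2025). Wealth inequality and asset prices. \emph{Review of Economic Studies}.

Gomez, M., and \'E. Gouin-Bonenfant (2024). Wealth inequality in a low rate environment. \emph{Econometrica} 92, 201--246.

Harchaoui, Z., L. Liu, and S. Pal (2020). Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.

Jiao, S., Y. Wu, and J. Xu (2025). The broken sample problem revisited: Proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.

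Last, G., G. Peccati, and D. Yogeshwaran (2021). Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees. arXiv:2101.07180.

Last, G., and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Lee, J. H., Y. Sasaki, A. A. Toda, and Y. Wang (2021). Fixed-$k$ tail regression: New evidence on tax and wealth inequality from Forbes 400. arXiv:2105.10007.

M\"uller, U. K., and Y. Wang (2017). Fixed-$k$ asymptotic inference about tail properties. \emph{Journal of the American Statistical Association} 112, 1334--1343.

Reed, W. J. (2001). The Pareto, Zipf and other power laws. \emph{Economics Letters} 74, 15--19.

Ruzmaikina, A., and M. Aizenman (2005). Characterization of invariant measures at the leading edge for competing particle systems. \emph{Annals of Probability} 33, 82--113.

Schramm, O., and J. E. Steif (2010). Quantitative noise sensitivity and exceptional times for percolation. \emph{Annals of Mathematics} 171, 619--672.

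Whittle, P. (1953). The analysis of multiple stationary time series. \emph{Journal of the Royal Statistical Society B} 15, 125--139.
\par}

\end{document}
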